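# Polynomial-Time Resistance to $n^{1-\delta}$ Randomly Placed Gross Errors for Every Design That Tolerates Random Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the probabilistic model of breakdown the carriers are fixed, responses are selected at random, and the selected responses take the worst possible values. Fix $\rho,\delta\in(0,1)$. We construct an equivariant multiple regression estimator, computable from rational data in deterministic polynomial time, with the following property for all large $n$. Suppose that the $n\times p$ design keeps full rank with probability at least $1-1/n$ when its rows are deleted independently with probability $\rho$. If responses are selected independently with probability at most $n^{-\delta}$, then the breakdown probability is at most $2/n$. This covers every design in general position with $p\le(1-2\rho)n$, however ill-conditioned. It also gives exact recovery of sparse vectors, with random support of expected size $n^{1-\delta}$ and arbitrary values, from every rational matrix with $n$ columns and $m\ge2\rho n$ rows in which any $m$ columns are independent. The constants are far too large for practical use.

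**Key Words:** Probabilistic breakdown, resistant regression, exact fit, general position, sparse recovery, decoding over the reals.

## 1. INTRODUCTION AND SUMMARY

Johnstone and Velleman (1983) compared line-fitting methods by resistance, cost and efficiency. They noted that the usual breakdown value is pessimistic for Tukey's resistant line, since the outliers must gather in one group to do harm. Following Donoho and Huber (1983), they therefore computed the probability of breakdown when the bad responses are located at random but reinforce one another. They left the extension of the resistant line to multiple regression open.

This article asks how much resistance of this probabilistic kind can be had cheaply when there are many carriers. We require:

1. protection against randomly placed gross errors, whose values may be chosen with full knowledge of the data and the method;
2. cost polynomial in both the number of observations $n$ and the number of carriers $p$; and
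3. no condition on the design beyond one about rank.

Theorem 2.1 shows that these requirements are compatible. If a design can lose a fixed fraction of its observations at random and keep full rank, then about $n^{1-\delta}$ random gross errors can be resisted in polynomial time, for every $\delta>0$. Thus with $n=1.01p$ observations in general position the number of gross errors resisted is nearly linear in $n$. No assumption is made about leverage, conditioning or coherence.

The theorem is stated in §2. In §3 we choose an inner product in which each observation interacts strongly with only boundedly many others. The estimator (§4) alternates a convex program with a combinatorial repair, and each cycle halves the error (§5). Section 6 treats a constant fraction of gross errors when $n$ is much larger than $p\log n$. Supporting arguments are in three appendices.

The result concerns what is possible in polynomial time. Its constants grow as a tower of exponentials in $1/\delta$, the carriers are not contaminated, and we make no claim about efficiency. We have not determined whether $n^{-\delta}$ can be replaced by a constant.

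### Precedent Literature

The repeated median (Siegel 1982) and least median of squares (Rousseeuw 1984) have high breakdown, but the known exact algorithms take time exponential in $p$. The latter estimator is NP-hard to compute (Bernholt 2006). Sampling subsets of $p$ observations handles $O(\log n)$ gross errors in polynomial time when $p/n$ is fixed. This is the best earlier guarantee we know that applies to every design in general position with, say, $n=2p$.

Least absolute residual ($L_1$) regression does much better on special designs. The dual problem of sparse recovery is solved by $L_1$ minimization under restricted isometry (Candès and Tao 2005), or under small coherence when the support and signs are random (Candès and Plan 2009). General position implies neither condition.

For unrestricted carriers, Diakonikolas, Park and Tzamos (2021) recover an exact linear relation when any fraction below $1/2$ of the responses is selected at random and altered. They combine $L_1$ regression with the rescaling of Forster (2002), and use on the order of $p^3$ observations, up to logarithms. Chen, Koehler, Moitra and Yau (2021) treat the same contamination for fixed designs, with error bounds that depend on norm bounds for the carriers and coefficients. Diakonikolas, Gao, Kane, Pensia and Xie (2026) study optimal rates for contaminated responses with randomly sampled carriers.

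Closest in spirit, Chandrasekaran, Meka and Stavropoulos (2025) precondition an arbitrary matrix so that sparse regression with a random support has small prediction error. In our dual problem that would mean estimating $Ae$, which is observed, whereas we must find $e$. Saptharishi, Shpilka and Volk (2017) pass from random erasures to random errors for Reed–Muller codes. Over finite fields, decoding general linear codes at our error rates is conjectured to be hard (see Jain, Lin and Sahai 2021). Our method is Euclidean and does not bear on that conjecture.

Several ingredients are borrowed.

- The volume potential in Appendix A.1 is of the kind used by Barthe (1998) and Hardt and Moitra (2013).
- The use of the contraction principle for $L_1$ sampling follows Talagrand (1990) and Cohen and Peng (2015).
- The convex program is an overlapping group penalty (Jacob, Obozinski and Vert 2009).
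- Alternating a fit with pruning is familiar from Needell and Tropp (2009), and local repair of coherent columns from Fannjiang and Liao (2012).
- Analyzing a decoder on small clusters of random errors is standard in coding theory (e.g. Fawzi, Grospellier and Leverrier 2018).

## 2. PROBABILISTIC BREAKDOWN IN MULTIPLE REGRESSION

**2.1 The Main Result.** Let $X$ be an $n\times p$ matrix of rank $p$ with rows $x_i$. Let the random set $S\subset\{1,\dots,n\}$ contain each index independently with probability $\alpha$. An estimator $b$ *breaks down* on $S$ at $y$ if it is unbounded over the response vectors that agree with $y$ outside $S$. It is *equivariant* if
$$b(X,cy+Xd)=c\,b(X,y)+d,\qquad b(XM,y)=M^{-1}b(X,y)$$
for all scalars $c$, vectors $d$ and nonsingular matrices $M$. All data are rational.

Call $X$ *$\rho$-redundant* if it keeps rank $p$ with probability at least $1-1/n$ when each row is deleted independently with probability $\rho$.

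**Theorem 2.1.** *Fix $\rho,\delta\in(0,1)$. There are an integer $n_0$ and an equivariant estimator $b$, computable deterministically in time polynomial in the bit length of $(X,y)$, with the following property. Let $n\ge n_0$, let $X$ be $\rho$-redundant, and let $\alpha\le n^{-\delta}$. With probability at least $1-2/n$, the set $S$ is such that, simultaneously for all $y$ and all $\beta$,*
$$\|b(X,y)-\beta\|\le C_X\max_{i\notin S}|y_i-x_i\beta|. \tag{2.1}$$
*The constant $C_X$ depends only on $X$, $\rho$ and $\delta$.*

**Remarks.**

1) The breakdown probability is therefore at most $2/n$ at every $y$. Moreover, on the event of the theorem, whenever the observations outside $S$ lie on a hyperplane the estimator returns it exactly.

2) A design is in *general position* if any $p$ rows are independent. By Hoeffding's inequality, such a design is $\rho$-redundant for large $n$ if $p\le(1-2\rho)n$.

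3) Some hypothesis about deletion is necessary. If deleting $S$ lowers the rank, then some nonzero $Xd$ is supported in $S$, and adding its multiples to $y$ breaks down every equivariant estimator.

4) Let $A$ be a rational $m\times n$ matrix with $2\rho n\le m<n$ in which any $m$ columns are independent. Apply the theorem to a basis $X$ of its kernel, with $y$ any solution of $Ay=Ae$. For large $n$, with probability at least $1-2/n$, every rational $e$ supported in $S$ is recovered from $Ae$ as $y-Xb$.

**2.2 An Example.** Take the one-way layout with $p$ pairs of observations, and perturb it slightly into general position. Each column of $X$ has almost all of its $L_1$ norm on one pair. Hence $L_1$ regression breaks down as soon as $S$ contains a pair, which is likely once $\alpha\gg n^{-1/2}$. The information needed to correct such a pair lies entirely in the perturbation. That perturbation is arbitrary, and may have its own near-dependencies at many smaller scales.

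**2.3 A Dual Formulation.** Let $A$ be an $(n-p)\times n$ matrix, with columns $a_j$, whose kernel is the column space of $X$. We work with $s=Ay$.

Call an index set $F$ *independent* if the columns $a_j$, $j\in F$, are independent. This holds exactly when deleting the rows in $F$ leaves $X$ of rank $p$. If $X$ is $\rho$-redundant, every set with $\rho^{|F|}>1/n$ is independent. In particular, for large $n$, all the sets of bounded cardinality that occur below are independent.

Write $P_F$ for the orthogonal projection onto the span of $\{a_j:j\in F\}$. For $w\in\mathbb R^n$, write $w_F$ for $w$ with its entries outside $F$ set to zero, and call $\|Aw\|$ the *size* of $w$. Multiplying $A$ on the left by a nonsingular matrix changes sizes but not the problem. We use this freedom next.

## 3. NEIGHBORHOODS

**3.1 Constants.** We may assume that $\rho$ is rational. Put
$$L=\lceil 3/\delta\rceil,\quad \kappa=\frac1{8L^2},\quad \gamma=\frac1{4L^2},\quad \epsilon=\frac1{18000L^9},\quad q=\frac\rho8 .$$
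Let $t_0=2L$. For $r=0,\dots,L-1$ choose $t_{r+1}$ so large that the integer interval $I_r=[t_r+L+1,\ t_{r+1}-2]$ satisfies
$$\sum_{t\in I_r}\frac1{t+1}\ge\frac1\epsilon. \tag{3.1}$$
Put $D=t_L$ and $D^*=D+L+2$. Finally, let $d_0=1$ and
$$K_t=4d_t^2q^{-d_t},\qquad \eta_t=\frac1{9LDd_t},\qquad d_{t+1}=\lceil d_tK_t/\eta_t^2\rceil .$$
Note that $L\ge4$, $D\ge8L$ and $\eta_{t+1}\le\eta_t\le\kappa$. These numbers depend only on $\rho$ and $\delta$, as do all implied constants. Throughout, $n$ is large and $X$ is $\rho$-redundant.

**3.2 The Neighborhoods.** Define sets $N_t(i)$, with projections $P_{i,t}=P_{N_t(i)}$, by
$$N_0(i)=\{i\},\qquad N_{t+1}(i)=\{j:\operatorname{tr}(P_{i,t}P_{j,t})>\eta_t^2\}.$$
The relation $j\in N_t(i)$ is symmetric and reflexive, and we regard $N_t$ as a graph. If $N_t(i)$ meets $N_t(j)$, the trace above is at least 1. This gives the first of the following facts, and the definition gives the second.

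**(N1)** The graphs increase with $t$. The ends of a path of length at most $2^r$ in $N_t$ are adjacent in $N_{t+r}$.

**(N2)** If $j\notin N_{t+1}(i)$, then $\|P_{i,t}P_{j,t}\|\le\eta_t$.

**Proposition 3.1.** *One can compute in deterministic polynomial time a rational matrix $A$, depending only on the column space of $X$ and having it as kernel, such that*
$$\Big\|\sum_{j=1}^nP_{j,t}\Big\|\le K_t\qquad(0\le t<D^*). \tag{3.2}$$

The proof is in Appendix A.1. We fix this $A$. Since $|N_{t+1}(i)|\,\eta_t^2\le\sum_j\operatorname{tr}(P_{i,t}P_{j,t})\le|N_t(i)|K_t$, induction gives $|N_t(i)|\le d_t$ for $t\le D^*$.

**3.3 Splitting Small Sets.** Call $F$ *tight* if $F\subset N_{|F|}(i)$ for every $i\in F$. Singletons are tight. Call disjoint sets $F,G$ *coupled* if $\operatorname{tr}(P_FP_G)>\kappa^2$.

**Lemma 3.2.** *Partition a set of at most $2L$ indices into tight sets, and merge coupled pairs until none remain. The resulting sets $F$ are tight, and every $w$ supported in their union satisfies $\sum_F\|Aw_F\|\le L\|Aw\|$.*

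*Proof.* Let $F,G$ be tight and coupled, and let $t=\max(|F|,|G|)$. For $i\in F$ and $j\in G$,
$$\operatorname{tr}(P_{i,t}P_{j,t})\ge\operatorname{tr}(P_FP_G)>\eta_t^2,$$
so $j\in N_{t+1}(i)$. Since $t+1\le|F\cup G|$, the union is tight. When no coupled pair remains,
$$\|Aw\|^2\ge(1-2L\kappa)\sum\|Aw_F\|^2\ge\tfrac34\sum\|Aw_F\|^2.$$
The Cauchy–Schwarz inequality and $8L/3\le L^2$ finish the proof. ∎

**3.4 Regular Sets.** A *term* is a vector in $\mathbb R^n$, together with a *center* $j$ and a *level* $u\in\{1,\dots,D\}$, such that the vector is supported in $N_u(j)$. The term is *near* $(i,t)$ if $j\in N_{\max(t,u)+1}(i)$.

Call $S$ *regular* if it is independent and has the following two properties.

**(R1)** Every connected component of $S$ in the graph $N_{D^*}$ has at most $L$ points.

**(R2)** For every $t\le D$ and every finite family of terms $v^a$ with $\sum_aAv^a=0$,
$$\sum_{i\in S}\Big\|P_{i,t}\sum_{a\text{ near }(i,t)}Av^a\Big\|\le\frac1D\sum_a\|Av^a\|.$$

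Property (R2) says that any exact cancellation must already take place, approximately, among the terms close to each point of $S$. By (R1) and (N1), any set $N_{D+1}(j)$ contains at most $L$ points of $S$. Thus a given term is near $(i,t)$, for some $t\le D$, for at most $L$ indices $i\in S$.

**Proposition 3.3.** *If $\alpha\le n^{-\delta}$, then $S$ is regular with probability at least $1-2/n$.*

The proof is in Appendix A.2. The rest of the proof of Theorem 2.1 is deterministic.

## 4. THE ESTIMATOR

The algorithm maintains a *list*. This is a family of disjoint, tight, pairwise uncoupled sets $G$ with $|G|\le L$, each carrying a vector $z^G$ supported in $G$. We call $z^G$ a *piece*, and fix a point $j_G\in G$. The sum of the pieces estimates the vector of gross errors. Given a tolerance $\omega>0$, one *cycle* has three steps.

**Step 1 (Convex fit).** Over real numbers $\theta_G$ and vectors $w^{j,u}$ supported in $N_u(j)$, for $1\le j\le n$ and $1\le u\le D$, minimize
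$$\gamma\sum_G|\theta_G|\,\|Az^G\|+\sum_{j,u}u\,\|Aw^{j,u}\|
\quad\text{subject to}\quad
A\Big(\sum_G\theta_Gz^G+\sum_{j,u}w^{j,u}\Big)=s. \tag{4.1}$$
Take a feasible point whose cost is within $\omega$ of the minimum. Its *fitted terms* are the $\theta_Gz^G$, with center $j_G$ and level $2L$, and the $w^{j,u}$, with center $j$ and level $u$.

**Step 2 (Pruning).** Let the *mass* of $j$ be the total size of the fitted terms centered at $j$, and let $H$ be the graph $N_{D+2}$. Find a set $Z$ that meets every chordless path on $2L+1$ vertices in $H$, and whose mass is at most $3L$ times the least possible.

There are $O(n)$ such paths. One can therefore solve the linear programming relaxation, with masses computed to within one percent, and take the indices with value at least $1/(2L+1)$ (Hochbaum 1982).

**Step 3 (Refitting).** Each component $Q$ of $H$ with $Z$ removed has diameter less than $2L$. Let $v^Q$ be the sum of the fitted terms centered in $Q$, and let $Q^+=\bigcup_{j\in Q}N_D(j)$, a set of bounded cardinality. By enumeration, find $z^Q$ minimizing $\|A(v^Q-z^Q)\|$ among vectors supported on at most $L$ points of $Q^+$.

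Split the support of $z^Q$ by Lemma 3.2, starting from singletons. The resulting sets, with the restrictions of $z^Q$ to them, taken over all $Q$, form the new list.

This is again a list. Indeed, let $l\in Q^+$ and $l'\in Q'^+$ with $Q\ne Q'$. Then $l'\notin N_D(l)$, since otherwise (N1) would join $Q$ to $Q'$ in $H$. Hence tight sets of at most $L$ points containing $l$ and $l'$ are disjoint and uncoupled.

**The estimate.** Start from the empty list and run polynomially many cycles. Round the sum of the pieces to obtain a vector $z$, and let $b$ be the least squares coefficient vector for $y-z$. Appendix A.3 specifies $\omega$, the number of cycles, the rounding and a normalization of $s$.

The small price $\gamma$ in (4.1) keeps correct pieces in place, while still rewarding the withdrawal of incorrect ones. Steps 2 and 3 are needed because a convex fit may explain a gross error by a nearly parallel column, then explain the discrepancy by another column, and so on. Refitting replaces such a chain by a short explanation.

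## 5. CONVERGENCE

Let $S$ be regular. Suppose that $s=A(e+\nu)$ with $e$ supported in $S$, and put $\mu=\sum_j|\nu_j|\,\|a_j\|$.

Call a list *$\tau$-accurate* if its pieces can be divided into *sound* and *stray* ones, and vectors $h^i$ ($i\in S$) can be chosen, so that:

- each sound piece $z^G$ is assigned to some $i\in S$ with $G\subset N_{2L}(i)$, and at most $L$ pieces are assigned to each $i$;
- each $h^i$ is supported in $N_{2L}(i)$; and
- we have
$$e=\sum_{\rm sound}z^G+\sum_{i\in S}h^i,\qquad \sum_{i\in S}\|Ah^i\|+\sum_{\rm stray}\|Az^G\|\le\tau. \tag{5.1}$$

The empty list is $\tau_0$-accurate with $\tau_0=\sum_i|e_i|\,\|a_i\|$.

**Proposition 5.1.** *One cycle turns a $\tau$-accurate list into a $\{\tau/2+41L^4(\mu+\omega)\}$-accurate list.*

*Proof.* Put $\sigma=\tau+\mu+\omega$.

**1°. The convex fit moves by $O(\sigma)$.** For the point chosen in Step 1, let
$$M=\sum_{\rm sound}|\theta_G-1|\,\|Az^G\|,\qquad \Phi=\sum_{\rm stray}|\theta_G|\,\|Az^G\|,\qquad W=\sum u\,\|Aw^{j,u}\|.$$
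Another feasible point has $\theta_G=1$ on sound pieces, $\theta_G=0$ on stray pieces, $w^{i,2L}=h^i$ and $w^{j,1}=\nu_{\{j\}}$. Comparing costs gives
$$\gamma\Phi+W\le\gamma M+2L\sigma. \tag{5.2}$$

Let $\mathcal D$ be the following family of terms, which records the difference between the two feasible points:

- $(\theta_G-1)z^G$ for sound $G$, and $\theta_Gz^G$ for stray $G$, with center $j_G$ and level $2L$;
- the $w^{j,u}$;
- $-h^i$, with center $i$ and level $2L$;
- $-\nu_{\{j\}}$, with center $j$ and level 1.

Its sum lies in the kernel of $A$, so (R2) applies to it. Its total size is at most $M+\Phi+W+\sigma$.

Let $G$ be sound and assigned to $i$. Its term is near $(i,2L)$, and $Az^G$ lies in the range of $P_{i,2L}$. Take the inner product of $\sum_{a\text{ near }(i,2L)}Av^a$ with the unit vector along $(\theta_G-1)Az^G$. Every other term coming from a piece contributes at most $\kappa$ times its size, because the sets of a list are uncoupled. Every remaining term contributes at most its size.

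Now sum over $G$. Each $i$ has at most $L$ sound pieces, and each term is near $(i,2L)$ for at most $L$ indices $i\in S$. By (R2),
$$M\le\frac LD(M+\Phi+W+\sigma)+L^2\kappa(M+\Phi)+L^2(W+\sigma).$$
Since $L/D\le1/8=L^2\kappa$, it follows that $M\le\Phi/3+2L^2(W+\sigma)$. Substitution in (5.2) gives
$$\tfrac23\gamma\Phi+\tfrac12W\le(2L+\tfrac12)\sigma.$$
Hence $W\le5L\sigma$, $\Phi\le16L^3\sigma$ and $M\le18L^3\sigma$. Writing $u_a$ for the level of a term, we obtain
$$\Lambda:=\sum_{a\in\mathcal D}u_a\|Av^a\|\le2L(M+\Phi+\sigma)+W\le75L^4\sigma. \tag{5.3}$$

**2°. Clusters.** Consider the components of $S$ in the graphs $N_{t_0},\dots,N_{t_L}$. By (R1), the component containing a given point has between 1 and $L$ elements. It is therefore the same at two consecutive values $t_r,t_{r+1}$. Sets that are components at two consecutive values are nested or disjoint, so the maximal ones partition $S$. Call these *clusters*.

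For each cluster $C$, fix a corresponding $r$, write $I_C=I_r$, and fix $i_C\in C$. By (N1), $C\subset N_{t_r+L}(i_C)$, and so
$$N_{2L}(i)\subset N_t(i_C)\qquad(i\in C,\ t\in I_C). \tag{5.4}$$
For distinct clusters $C,C'$ and $t\in I_C$, $t'\in I_{C'}$, the sets $N_t(i_C)$ and $N_{t'}(i_{C'})$ are disjoint. Otherwise, taking $t\ge t'$, we would have $i_{C'}\in N_{t+1}(i_C)$. This is impossible because $C$ is a component at level $t_{r+1}>t+1$.

**3°. Almost all of the fit lies at the clusters.** For $t\in I_C$, call a term *inner* for $(C,t)$ if its level is at most $t$ and its center is in $N_t(i_C)$. Let $\zeta^{C,t}$ be the sum of the inner terms of $\mathcal D$. It is supported in $N_{t+1}(i_C)$.

Inner terms are near $(i_C,t+1)$. A term of level $u$ that is near $(i_C,t+1)$ but not inner has either $u>t$, or its center in $N_{t+2}(i_C)\setminus N_t(i_C)$. For a given term and cluster, this happens for at most $u+1\le2u$ values of $t$. For a given term, it happens for at most $L$ clusters. Applying (R2) at each level $t+1\le D$ gives
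$$\sum_C\sum_{t\in I_C}\|A\zeta^{C,t}\|\le D\cdot\frac\Lambda D+2L\Lambda\le3L\Lambda .$$
Choose $t_C\in I_C$ to minimize $(t+1)\|A\zeta^{C,t}\|$, and write $\zeta^C=\zeta^{C,t_C}$. By (3.1) and (5.3),
$$\sum_C(t_C+1)\|A\zeta^C\|\le3L\Lambda\epsilon\le225L^5\epsilon\sigma. \tag{5.5}$$

Put $B_C=N_{t_C}(i_C)$. These sets are disjoint. Let $v^C$ be the sum of the *fitted* terms that are inner for $(C,t_C)$. Call a fitted term *outer* if it is inner for no $(C,t_C)$.

By (5.4), the vectors $h^i$ with $i\in C$, and the sound pieces assigned to such $i$, give inner terms and are supported in $B_C$. By (5.1) and disjointness, they sum to $e_C$. Therefore
$$\zeta^C=v^C-e_C-\nu_{B_C}. \tag{5.6}$$

Now alter the fitted point as follows. Delete all outer terms, add $-\zeta^C$ to $w^{i_C,t_C+1}$ for each $C$, and add $\nu_{\{j\}}$ to $w^{j,1}$ for each $j\notin\bigcup B_C$. By (5.6) the terms now sum to $e+\nu$, so the altered point is feasible.

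Since the fitted point was within $\omega$ of optimal, (5.5) shows that the outer terms cost at most $225L^5\epsilon\sigma+\mu+\omega$. The cost of a term is at least $\gamma$ times its size. Using (5.5) and (5.6) once more,
$$\sum_C\|A(v^C-e_C)\|+\sum_{\rm outer}\|Av^a\|\le\tau':=5L^2(225L^5\epsilon\sigma+\mu+\omega). \tag{5.7}$$

**4°. Pruning removes little.** Each $B_C$ is a clique of $H$. We claim that every chordless path $j_0,\dots,j_{2L}$ in $H$ leaves $\bigcup B_C$.

If not, let $j_r\in B_{C_r}$. Consecutive points $i_{C_r}$ are joined by a path of length at most 3 in $H$, so they are adjacent in $N_{D^*}$. By (R1), at most $L$ clusters occur. Two of the $L+1$ pairwise nonadjacent points $j_0,j_2,\dots,j_{2L}$ then lie in one clique, a contradiction.

The complement of $\bigcup B_C$ is thus admissible in Step 2. Every fitted term centered there is outer, so its mass is at most $\tau'$. Hence $Z$ has mass at most $3L\tau'$.

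Each clique $B_C$ meets at most one component $Q$. Call $C$ *lost* if $B_C$ meets none, and let $e^Q$ be the sum of the $e_C$ for which $B_C$ meets $Q$. The triangle inequality and (5.7) give
$$\sum_Q\|A(v^Q-e^Q)\|+\sum_{C\text{ lost}}\|Ae_C\|\le\tau'+3L\tau'\le4L\tau'. \tag{5.8}$$

**5°. Refitting restores the form (5.1).** If $B_C$ meets $Q$, then $C\subset Q^+$. Any two points of $Q^+$ are joined by a path of length at most $2L+1\le2^L$ in $H$, so they are adjacent in $N_{D^*}$. By (R1), $e^Q$ is supported on at most $L$ points of $Q^+$. It was therefore a competitor in Step 3, and
$$\|A(z^Q-e^Q)\|\le2\|A(v^Q-e^Q)\|. \tag{5.9}$$

Apply Lemma 3.2 to the union of the supports of $z^Q$ and $e^Q$. Start from the sets of the new pieces and singletons for the remaining points. Let $F$ be one of the resulting sets.

- If $F$ meets the support of $e^Q$, choose $i$ in the intersection. Assign the pieces inside $F$ to $i$, and set $h^i=(e^Q-z^Q)_F$. There are at most $L$ such pieces, and $F\subset N_{2L}(i)$ by tightness.
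- Otherwise $F$ is the set of a single piece, since the pieces are pairwise uncoupled. Declare that piece stray. It equals $(z^Q-e^Q)_F$.

Treat each lost cluster in the same way, with $e_C$ and $0$ in place of $e^Q$ and $z^Q$. Set all remaining $h^i$ to zero.

By Lemma 3.2, (5.8) and (5.9), the new list satisfies (5.1) with $\tau$ replaced by
$$8L^2\tau'=9000L^9\epsilon\sigma+40L^4(\mu+\omega)\le\tau/2+41L^4(\mu+\omega).\qquad∎$$

**Proof of Theorem 2.1.** By Proposition 3.3 we may assume that $S$ is regular. Let $e$ be the unique vector supported in $S$ that minimizes $\|s-Ae\|$. Let $\nu$ solve $A\nu=s-Ae$ and be supported on a fixed basis of columns of $A$. Below, $c$ denotes constants depending only on $X$, $\rho$ and $\delta$. Then $\mu\le c\|s-Ae\|$.

Iterating Proposition 5.1, with the precision specified in Appendix A.3, yields
$$\|z-e\|_\infty\le c\mu. \tag{5.10}$$

Given $\beta$, put $r=y-X\beta$. Since $s-Ar_S=Ar_{S^c}$, the choice of $e$ gives $\|s-Ae\|\le\|Ar_{S^c}\|$. Consequently $\|A(e-r_S)\|\le2\|Ar_{S^c}\|$. Since $S$ is independent, $\|e-r_S\|\le c\|r_{S^c}\|$.

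Each summand in
$$y-z-X\beta=r_{S^c}+(r_S-e)+(e-z)$$
therefore has norm at most $c\|r_{S^c}\|$. Applying least squares gives (2.1). Equivariance and cost are checked in Appendix A.3. ∎

## 6. A CONSTANT FRACTION OF GROSS ERRORS

When observations are plentiful, a single weighted $L_1$ fit suffices. The following is a direct combination of Forster's rescaling with the sampling argument of Talagrand (1990) and Cohen and Peng (2015). We include it for comparison with Theorem 2.1.

**Proposition 6.1.** *Let $X$ be in general position and let $\alpha<1/2$. One can compute weights $w_i>0$ from $X$ in polynomial time so that, with probability at least*
$$1-2n\exp\{-(1-2\alpha)^2n/(1024p)\},$$
*every minimizer of $\sum w_i|y_i-x_ib|$ satisfies (2.1) for all $y$ and $\beta$, with a constant depending on $X$ and $\alpha$.*

*Proof.* Start with unit weights. While the matrix with rows $w_ix_i$ has a leverage exceeding $2p/n$, halve the weight of that row. Each step lowers
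$$\log\det\Big(\sum w_i^2x_i^Tx_i\Big)-\frac pn\sum\log w_i^2$$
by at least $(3/2-\log4)p/n$. By the Cauchy–Binet formula, this quantity is at least the logarithm of the smallest squared $p\times p$ minor of $X$. The process therefore stops after polynomially many steps.

Let $\mathcal V$ be the set of $v$ in the weighted column space with $\|v\|_1\le1$. It lies in the symmetric convex hull of the columns of the hat matrix, whose squared norms are at most $2p/n$. Lemma A.1 gives $Ee^{\lambda Y}\le2n\exp(16\lambda^2p/n)$ for the variable $Y$ defined there. Put $x=(1-2\alpha)/4$. By Markov's inequality, $Y\le x$ with the stated probability, and then $\|v_S\|_1\le(\frac12-x)\|v\|_1$ throughout the weighted column space.

Let $r_i=w_i(y_i-x_i\beta)$ and $v_i=w_ix_i(b-\beta)$. The inequality $\|r-v\|_1\le\|r\|_1$ yields
$$2x\|v\|_1\le\|v_{S^c}\|_1-\|v_S\|_1\le2\|r_{S^c}\|_1.\qquad∎$$

A similar calculation handles $\alpha=n^{-\delta}$ for designs in general position once $n/p$ exceeds a fixed multiple of $1/\delta$. In Theorem 2.1, by contrast, the ratio $n/p$ may be fixed arbitrarily close to 1 before $\delta$ is chosen.

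The two results leave one natural question. For each $\rho>0$, is there a constant $\alpha>0$ that can be resisted in polynomial time on every $\rho$-redundant design? At a constant rate the components in (R1) are no longer bounded, and our argument does not apply.

## A.1 THE CHOICE OF INNER PRODUCT

We prove Proposition 3.1. Start with an integer matrix $A$ obtained from the reduced echelon form of $X^T$. Construct $N_0,N_1,\dots$ in turn, testing (3.2) at each level. If all the tests are passed, stop.

Suppose that the first failure is at level $t$. The sets $F_j=N_t(j)$ then have at most $d=d_t$ points, and by symmetry each meets at most $d^2$ of them. Put $\Omega=\sum_jP_{j,t}$. The matrix $\Omega^2-K_t\Omega$ has a positive eigenvalue, so symmetric Gaussian elimination finds a rational $w$ with $\|\Omega w\|^2>K_t\,w^T\Omega w$.

Let $T$ contain each index independently with probability $q$. The random vector
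$$V=\sum_jq^{-|F_j|}\,1\{F_j\subset T\}\,P_{j,t}w$$
lies in the range of $P_T$ and has mean $\Omega w$. Moreover,
$$E\|V-\Omega w\|^2=\sum_{j,l}\big(q^{-|F_j\cap F_l|}-1\big)\langle P_{j,t}w,P_{l,t}w\rangle\le d^2q^{-d}\,w^T\Omega w\le\tfrac14\|\Omega w\|^2 .$$
Thus the unit vector $f_0$ along $\Omega w$ has $E\|P_Tf_0\|^2\ge3/4$.

Choose an integer vector with entries of $O(\log n)$ bits whose unit vector $f$ is within $1/40$ of $f_0$. Then $E\|P_Tf\|^2\ge0.7$. Replace $A$ by the rational matrix $(I-\frac12ff^T)A$, and start again from level 0.

It remains to bound the number of replacements. For an independent set $F$, let $g(F)$ be the logarithm of the Gram determinant of the columns in $F$. Let $T'$ contain each index independently with probability $\rho$. Color its points independently and uniformly with eight colors, and realize $T$ as the first color class. Define
$$\Psi=E\big[1\{T'\text{ independent}\}\,\big(g(T)-g(T')/8\big)\big].$$
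This quantity is used only in the analysis and is never computed.

By Fischer's determinant inequality, $g(T')$ is at most the sum of $g$ over the color classes. Hence $\Psi\ge0$. Initially $A$ is an integer matrix, so $g(T')\ge0$ and $\Psi$ is at most a polynomial in the bit length.

A replacement adds $\log(1-\frac34\|P_Ff\|^2)$ to $g(F)$. This number lies between $-\log4$ and $-\frac34\|P_Ff\|^2$. Since $T'$ is dependent with probability at most $1/n\le0.1$, each replacement lowers $\Psi$ by at least
$$\tfrac34(0.7-0.1)-\tfrac18\log4>\tfrac14 .$$
There are therefore polynomially many replacements. Each adds $O(\log n)$ bits to the numerators and the common denominator of $A$. ∎

## A.2 RANDOM SETS ARE REGULAR

We use the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12) in the following form. If the $\varepsilon_i$ are independent random signs, $\mathcal U\subset\mathbb R^n$ is bounded, and $\phi$ is nonnegative, convex and increasing, then
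$$E\phi\Big(\tfrac12\sup_{v\in\mathcal U}\Big|\sum\varepsilon_i|v_i|\Big|\Big)\le E\phi\Big(\sup_{v\in\mathcal U}\Big|\sum\varepsilon_iv_i\Big|\Big).$$

**Lemma A.1.** *Let $\mathcal V\subset\mathbb R^n$ lie in the symmetric convex hull of a finite set $\mathcal B$, and let $Y=\sup_{v\in\mathcal V}\big|\,\|v_S\|_1-\alpha\|v\|_1\big|$. For $\lambda>0$,*
$$Ee^{\lambda Y}\le2\sum_{k\in\mathcal B}\prod_i\{1-\alpha+\alpha\cosh(4\lambda k_i)\}.$$

*Proof.* Let $\xi_i=1\{i\in S\}$. Symmetrization with an independent copy of $S$ gives
$$Ee^{\lambda Y}\le E\exp\Big(2\lambda\sup_v\Big|\sum\varepsilon_i\xi_i|v_i|\Big|\Big).$$
Conditionally on $S$, the contraction principle bounds this by $E\exp(4\lambda\sup_v|\sum\varepsilon_i\xi_iv_i|)$. The supremum is at most the maximum over $\mathcal B$. Bound the exponential of that maximum by a sum over $\pm\mathcal B$, and use independence. ∎

**Proof of Proposition 3.3.** Since $\alpha\le\rho$, the set $S$ is dependent with probability at most $1/n$.

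The graph $N_{D^*}$ has $O(n)$ connected sets of $L+1$ points. So (R1) fails with probability $O(n\alpha^{L+1})=O(n^{-2})$.

For (R2), fix $t\le D$. Let $f_{i,1},\dots,f_{i,d_t}$ be an orthonormal basis of the range of $P_{i,t}$, padded with zeros, and fix $l\le d_t$. To each family of terms with total size at most 1 and $\sum Av^a=0$, associate the vector with entries
$$v_i=\sum_{a\text{ near }(i,t)}\langle f_{i,l},Av^a\rangle=-\sum_{a\text{ not near }(i,t)}\langle f_{i,l},Av^a\rangle. \tag{A.1}$$
Let $\mathcal V$ be the set of these vectors. It does not depend on $S$. The first expression in (A.1) shows that $\|v\|_1\le d_{D+1}$.

For each center $j$ and level $u$, take a $\frac12$-net of the unit sphere in the range of $P_{j,u}$, with at most $5^{d_u}$ points. Twice its symmetric convex hull contains the unit ball. For each net point $w$, define
$$k_i=2\langle f_{i,l},w\rangle\,1\{j\notin N_{\max(t,u)+1}(i)\}.$$
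These vectors $k$ form a set $\mathcal B$ with $O(n)$ elements. The second expression in (A.1) places $\mathcal V$ in the symmetric convex hull of $\mathcal B$.

By (N2) at level $\max(t,u)$, we have $|k_i|\le2\eta_t$. By (3.2), $\sum k_i^2\le4K_t$. Choose $\lambda$ with $8\lambda\eta_t=\delta\log n$. The power series of $\cosh$ gives
$$\cosh(4\lambda k_i)-1\le(k_i/2\eta_t)^2\,n^\delta .$$
Each product in Lemma A.1 is therefore at most $\exp(\alpha n^\delta K_t/\eta_t^2)=O(1)$, and so $Ee^{\lambda Y}=O(n)$.

Outside an event of probability $O(n^{-2})$, it follows that $Y\le3\lambda^{-1}\log n\le8L\eta_t$. For large $n$, every $v\in\mathcal V$ then satisfies
$$\|v_S\|_1\le\alpha d_{D+1}+8L\eta_t\le9L\eta_t=\frac1{Dd_t}.$$
Summing over $l\le d_t$ gives (R2) for this $t$. A union bound over the boundedly many pairs $(t,l)$ completes the proof. ∎

## A.3 PRECISION, COST AND EQUIVARIANCE

If $s=0$, take $z=0$. Otherwise divide $s$ by its first nonzero coordinate, run the algorithm, and multiply the resulting $z$ by that coordinate. The computation depends only on the column space of $X$ and the normalized $s$, so $b$ is equivariant. Since (5.10) is unaffected by rescaling, we assume that $s$ is normalized.

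Let $c_A$ be a constant such that $\|w\|_\infty\le c_A\|Aw\|$ for every $w$ with independent support. By Cramer's rule one can compute an integer $B$, polynomial in the bit length of $(A,s)$, such that for every independent $S$:

- the entries of the vector $e$ in the proof of Theorem 2.1 have numerators and denominators of magnitude at most $2^B$;
- $\tau_0$, $\mu$, $c_A$ and $400L^4$ are at most $2^B$; and
- either $\mu=0$ or $\mu\ge2^{-B}$.

Take $\omega=2^{-5B}$ and run $7B$ cycles. Problem (4.1) minimizes a sum of Euclidean norms of rational linear maps over a nonempty rational affine space. A rational feasible point within $\omega$ of the minimum can be found in polynomial time by the ellipsoid method (Grötschel, Lovász and Schrijver 1988). Steps 2 and 3 also take polynomial time.

After each cycle, round the pieces to a fixed dyadic gri, fine enough that the changes have total size at most $\omega$. Changes to sound pieces are absorbed in the $h^i$. A cycle therefore turns $\tau$ into at most $\tau/2+42L^4(\mu+\omega)$.

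If $S$ is regular, (5.1) now keeps all entries of the pieces below $2^{4B}$. We abandon the run and return $z=0$ if this bound, or a polynomial time limit, is exceeded. The cost is thus polynomial on every input.

After $7B$ cycles the list is $85L^4(\mu+\omega)$-accurate. By (5.1), the sum $\tilde z$ of its pieces satisfies
$$\|\tilde z-e\|_\infty\le85L^4c_A(\mu+\omega).$$
Obtain $z$ by replacing each entry of $\tilde z$ with the nearest fraction of denominator at most $2^B$, using continued fractions. This at most doubles the distance to $e$.

If $\mu>0$, then $\omega\le\mu$, and (5.10) holds with $c=340L^4c_A$. If $\mu=0$, then $\|\tilde z-e\|_\infty\le2^{-3B}$. Distinct fractions with denominators at most $2^B$ differ by at least $2^{-2B}$, so $z=e$ and (5.10) holds again.
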